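# Strategy-proofness in the $k$ Worst Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case strategy-proofness (WCSP), due to Ikeda (2026), forbids manipulation by an agent who receives her worst attainable outcome. We extend this protection to her $k$ worst attainable outcomes and call the axiom $k$-WCSP. Let there be $n$ agents and $m\ge3$ alternatives, let $2\le k\le m-1$, and put $K=\lfloor (m-2)/(k-1)\rfloor$. Under any $k$-WCSP rule with at least three outcomes, the winner at every profile can be overturned by at most $K$ agents. No such rule is anonymous if $n\ge2K$. When $n\ge4$ is a power of two, an anonymous and onto $k$-WCSP rule exists if and only if $n(k-1)\le m-2$.

## 1 Introduction

With three or more alternatives, every onto and non-dictatorial voting rule can be manipulated (Gibbard, 1973; Satterthwaite, 1975). This theorem does not say how badly off the manipulator is before she lies. Ikeda (2026) argues that this matters, because agents are especially prone to misreport when they expect a very bad result. His axiom, *worst-case strategy-proofness (WCSP)*, requires truthfulness to be optimal only when it yields the worst outcome that it can yield. He shows that the anti-plurality rule with fixed-order tie-breaking satisfies WCSP exactly when $n\ge2m-1$, where $n$ and $m$ are the numbers of agents and alternatives. A large electorate can therefore have a rule that is anonymous, onto, and WCSP.

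The motivation for WCSP extends beyond the very worst outcome. An agent who expects her ninth choice out of ten has much the same reason to misreport as one who expects her tenth. We therefore ask how far up the ranking the protection can be extended. We call a rule *$k$-WCSP* if truthfulness is optimal whenever it yields one of the $k$ worst outcomes that it can yield. The case $k=1$ is WCSP, and the case $k=m-1$ is strategy-proofness.

For large electorates, we find that Ikeda's possibility result cannot be extended by even one rank. Let $m\ge3$ and $2\le k\le m-1$, and put
$$K=\left\lfloor\frac{m-2}{k-1}\right\rfloor .$$

First, under a $k$-WCSP rule with at least three outcomes, at most $K$ agents suffice to overturn the winner at any profile, including a unanimous one (Theorem 1). The bound does not depend on $n$, and it requires neither anonymity nor efficiency.

Second, no such rule is anonymous once $n$ reaches the least power of two exceeding $K$ (Theorem 2). Both impossibilities hold under a weaker axiom that protects only the $k$ lowest positions of each ranking. In particular, *if $n\ge2m-4$, every anonymous rule with at least three outcomes can be manipulated by an agent who receives her last or second-to-last choice.*

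Third, anonymous and onto $k$-WCSP rules exist whenever $4\le n\le K$ (Theorem 3). Hence, for $n=4,8,16,\ldots$, the inequality $n(k-1)\le m-2$ is necessary and sufficient for existence (Corollary 2). We do not settle the values of $n$ strictly between $K$ and the next power of two.

Section 2 defines the axioms. Section 3 gives the results, and Section 4 concludes. One lemma is proved by algebraic topology in the Appendix.

### 1.1 Related work

The closest work is Ikeda (2026). His axiom strengthens the worst-case part of non-obvious manipulability (Troyan and Morrill, 2020), which Aziz and Lam (2021) and Arribillaga and Bonifacio (2024) study in voting. His impossibility results concern tops-only rules and scoring rules. Ours protect additional ranks and place no such restriction on the form of the rule.

Other authors classify manipulations by what they achieve. Campbell and Kelly (2009) measure the number of ranks gained. Reffgen (2011) shows that, under the Gibbard–Satterthwaite hypotheses, some manipulation gives the manipulator her best or second-best alternative. We instead restrict the outcome from which she escapes. Other recent graded notions use the size of a manipulating group (Arribillaga et al., 2026) or the number of truthful votes that a lie is worth (Berker et al., 2026). For the margin of victory, see Xia (2012).

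Our use of option sets follows Barberà and Peleg (1990). Baryshnikov and Root (2023) give a topological proof of the Gibbard–Satterthwaite theorem itself. Our topological argument borrows Steenrod's power construction (Steenrod and Epstein, 1962), the standard complex for derived limits (Bousfield and Kan, 1972), and the characteristic class used for the topological Tverberg theorem by Özaydin (1987) and Volovikov (1996). A similar arithmetic obstruction to symmetry appears in distributed computing (Castañeda and Rajsbaum, 2010).

## 2 Preliminaries

### 2.1 Model

There is a set $N=\{1,\ldots,n\}$ of $n\ge2$ agents and a set $X$ of $m\ge3$ alternatives. A *preference* $P_i$ is a strict linear order on $X$, and $R_i$ is the associated weak order. We write $\mathcal P$ for the set of preferences and $B_k(P_i)$ for the set of the $k$ lowest-ranked alternatives under $P_i$. We say that $P_i$ ranks $T\subseteq X$ *at the bottom* if $T=B_{|T|}(P_i)$.

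A *voting rule* is a map $f:\mathcal P^n\to X$. Its *outcomes* are the elements of its range. It is *onto* if every alternative is an outcome, and *anonymous* if it is invariant under permutations of the agents. The outcomes *attainable* when agent $i$ reports $P_i$ form the option set
$$O_i(P_i)=\{f(P_i,P_{-i})\mid P_{-i}\in\mathcal P^{n-1}\}.$$
For a non-constant rule, the *margin of victory* at $P$ is the least size of a set $S\subseteq N$ such that $f(P'_S,P_{-S})\ne f(P)$ for some $P'_S$.

### 2.2 Strategy-proofness in the $k$ worst cases

Let $1\le k\le m-1$.

**Definition 1.** A voting rule $f$ is **$k$-WCSP** if, for each $i\in N$ and each $P\in\mathcal P^n$ satisfying
$$\big|\{x\in O_i(P_i)\mid f(P)\mathrel{R_i}x\}\big|\le k,$$
we have $f(P)\mathrel{R_i}f(P'_i,P_{-i})$ for every $P'_i\in\mathcal P$.

Ikeda's WCSP is 1-WCSP. The next axiom counts positions in the whole ranking, whether or not they are attainable.

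**Definition 2.** A voting rule $f$ is **bottom-$k$ strategy-proof** if $f(P)\in B_k(P_i)$ implies $f(P)\mathrel{R_i}f(P'_i,P_{-i})$ for every $P'_i\in\mathcal P$.

Both axioms become stronger as $k$ increases, and both coincide with strategy-proofness at $k=m-1$. The definitions directly give the following relation.

**Proposition 1.** *Every $k$-WCSP rule is bottom-$k$ strategy-proof. The converse holds for rules with $O_i(P_i)=X$ for all $i$ and $P_i$.*

Our impossibility proofs use the axioms only through the next lemma.

**Lemma 1.** *Let $f$ be bottom-$k$ strategy-proof, and suppose that $f(P)\in T$ and $|T|\le k$. If every agent in $S$ ranks $T$ at the bottom at $P$, then $f(P'_S,P_{-S})\in T$ for every $P'_S$.*

*Proof.* Change the reports in $S$ one at a time. If the outcome lies in $T$ just before agent $i$ changes her report, then it lies in $B_k(P_i)$. The new outcome is therefore no better under $P_i$, so it also lies in $T$. ∎

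## 3 Main results

For $2\le k\le m-1$, let $K=\lfloor(m-2)/(k-1)\rfloor$, and let $K^*$ be the least power of two greater than $K$. Then $1\le K<K^*\le2K$, and $n>K$ is equivalent to $n(k-1)\ge m-1$.

### 3.1 Margins of victory

WCSP permits large margins. Under the anti-plurality rule, suppose that one alternative is never ranked last and that the last places are spread evenly over the others. The margin is then at least $\frac12\lfloor n/(m-1)\rfloor$. Protecting one more rank rules out margins that grow with $n$.

**Theorem 1.** *Suppose $2\le k\le m-1$. If $f$ is bottom-$k$ strategy-proof and has at least three outcomes, then its margin of victory is at most $K$ at every profile.*

Fix such a rule $f$. A *grouping at* an outcome $z$ is a partition of the range of $f$ into nonempty *blocks* $Z=\{z\},Y_1,\ldots,Y_d$, where $|Y_j|\le k-1$ and $2\le d\le K+1$. A grouping always exists: if $f$ has $r$ outcomes, take $d=\max\{2,\lceil(r-1)/(k-1)\rceil\}$.

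Given a grouping, let $g(P)$ be the block containing $f(P)$. For each block $Y\ne Z$, fix two preferences:

- $[Y,Z]$ ranks $z$ last and the members of $Y$ immediately above it;
- $[Z,Y]$ ranks $Y$ at the bottom and $z$ immediately above it.

Both rank $Y\cup Z$ at the bottom, and $|Y\cup Z|\le k$.

A *partial profile* $u$ specifies the reports of some agents. The remaining agents are *free*. Let $W(u)$ be the set of values of $g$ on the completions of $u$, and call $u$ *open* if $|W(u)|\ge3$. The empty partial profile is open.

**Lemma 2.** *Let $u$ be open, let $F$ be its set of free agents, and let $s:F\to\{Y_1,\ldots,Y_d\}$ be onto. Then there is $i\in F$ such that $s(i)\in W(u,P'_i)$ for every $P'_i\in\mathcal P$.*

*Proof.* Complete $u$ to a profile $P$ by letting each $j\in F$ report $[s(j),Z]$. If $g(P)=Z$, then Lemma 1 gives $W(u)=\{Z\}$, a contradiction. Hence $g(P)=Y$ for some $Y\ne Z$. Choose $i$ with $s(i)=Y$. By Lemma 1, $g(P'_i,P_{-i})\in\{Y,Z\}$ for every $P'_i$. It suffices to exclude the value $Z$.

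Suppose that it occurs. Then $g([Z,Y],P_{-i})=Z$, since otherwise this value would be $Y$, and Lemma 1 with $T=Y$ would make $g(\cdot,P_{-i})$ constant. By Lemma 1 with $T=Z$, the value remains $Z$ when all other free agents switch to $[Y,Z]$. Now every free agent ranks $Y\cup Z$ at the bottom. Lemma 1 gives $W(u)\subseteq\{Y,Z\}$, a contradiction. ∎

*Proof of Theorem 1.* Take any profile $Q$ and a grouping at $z=f(Q)$. Since $d-1\le K$, it suffices to show that at most $d-1$ agents can change the outcome at $Q$. Suppose that they cannot.

**Step 1. Finding a common rival.** Among the open restrictions of $Q$, choose a maximal one, $u$, with free set $F$. Then $|F|\ge d$, since otherwise $W(u)=\{Z\}$. For each $i\in F$, the set $W(u,Q_i)$ contains $Z$ and has at most two elements. Choose a block $Y^i\ne Z$ with $W(u,Q_i)\subseteq\{Y^i,Z\}$.

Suppose that the blocks $Y^i$ are not all equal. Join each $i\in F$ to every block other than $Z$ and $Y^i$. Each of $Y_1,\ldots,Y_d$ is joined to some agent, and any two of them are together joined to all of $F$. By Hall's theorem, these $d$ blocks can be matched to distinct agents. Since $d\ge2$, the matching extends to an onto map $s:F\to\{Y_1,\ldots,Y_d\}$ with $s(i)\ne Y^i$ for all $i$. This contradicts Lemma 2. Thus there is a single block $Y\ne Z$ such that
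$$W(u,Q_i)\subseteq\{Y,Z\}\quad\text{for every }i\in F.\tag{1}$$

**Step 2. Adding reports against the rival.** Extend $u$ by letting some members of $F$ report $[Z,Y]$. Among such extensions that are open and have at least $d$ free agents, choose a maximal one, $v$, with free set $F'$. We claim that
$$g(P)=Z\ \text{ if }P\text{ completes }v\text{ and }\big|\{i\in F'\mid P_i\ne Q_i\}\big|\le d-1.\tag{2}$$
Indeed, some $i\in F'$ reports $Q_i$, so $g(P)\in\{Y,Z\}$ by (1). If $g(P)=Y$, then by Lemma 1 the agents in $F\setminus F'$ can return to their reports in $Q$ without changing $g$. The resulting profile differs from $Q$ in at most $d-1$ reports and does not select $z$, contrary to our supposition.

**Step 3. Reaching a contradiction.** By Lemma 2, there are $i\in F'$ and a block other than $Z$ that belongs to $W(v,P_i)$ for every $P_i$. Taking $P_i=Q_i$ and using (1), we see that this block is $Y$. If $|F'|=d$, then (2) gives $W(v,Q_i)=\{Z\}$, which is impossible. Hence $|F'|>d$.

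Let $v'$ extend $v$ by the report $[Z,Y]$ of agent $i$. By maximality, $v'$ is not open. We have $Y\in W(v')$ by the choice of $i$, and $Z\in W(v')$ by (2). Thus $W(v')=\{Y,Z\}$. In particular, if $v$ is completed by letting all of $F'$ report $[Z,Y]$, the outcome lies in $Y\cup Z$. Lemma 1 now gives $W(v)\subseteq\{Y,Z\}$, although $v$ is open. ∎

Applying Theorem 1 at a unanimous profile gives the following.

**Corollary 1.** *Under the hypotheses of Theorem 1, each alternative loses at some profile where at least $n-K$ agents rank it first. In particular, if $n>2K$, no Condorcet-consistent rule is bottom-$k$ strategy-proof.*

### 3.2 Anonymous rules

Theorem 1 alone does not exclude anonymous rules, since an anonymous rule can have small margins everywhere. The next theorem excludes them in large electorates.

**Theorem 2.** *Suppose $2\le k\le m-1$ and $n\ge K^*$. No anonymous rule with at least three outcomes is bottom-$k$ strategy-proof. In particular, this holds whenever $n\ge2K$.*

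We use two lemmas, both for $2\le k\le m-1$. The first reduces the number of agents.

**Lemma 3.** *Suppose $n>K$. If $f$ is anonymous, is bottom-$k$ strategy-proof, and has at least three outcomes, then $|O_n(P_n)|\ge3$ for some $P_n$.*

*Proof.* By anonymity, the option set of a report does not depend on who submits it. Any two option sets intersect, because the two reports can occur in one profile. Their union is the range of $f$. Since $n\ge K+1\ge d$, Lemma 2 applies to the empty partial profile. It shows that, in every grouping, some block $Y\ne Z$ meets all option sets.

Suppose that every option set has at most two elements. If they all contain some $z$, take a grouping at $z$. Then all option sets lie in $Y\cup Z$, contradicting $d\ge2$.

If they have no common element, then, being pairwise intersecting, they are the three two-element subsets of a three-element range. All blocks are then singletons, so $Y$ supplies a common element. This is again a contradiction. ∎

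**Lemma 4.** *Suppose that $n$ is a power of two and $n>K$. No anonymous rule with at least three outcomes is bottom-$k$ strategy-proof.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 2.* Suppose that such a rule exists. If $n>K^*$, fix the report of agent $n$ as in Lemma 3. The resulting rule for $n-1$ agents is anonymous, is bottom-$k$ strategy-proof, and has at least three outcomes. Repeating this reduction leaves $K^*$ agents, which contradicts Lemma 4. ∎

### 3.3 Possibility results

We now show how close these bounds are to the best possible.

**Theorem 3.** *Suppose $1\le k\le m-1$ and $n(k-1)\le m-2$.*

1. *There is an anonymous, onto, and bottom-$k$ strategy-proof rule.*
2. *If $n\ge4$, there is an anonymous, onto, and $k$-WCSP rule.*

*Proof.* Fix an alternative $z$ and a tie-breaking order on $X$. Say that agent $i$ *opposes* $z$ if $z\in B_k(P_i)$. Call an alternative *safe* if it lies outside $\bigcup_i B_k(P_i)$. If everyone opposes $z$, this union has at most $1+n(k-1)\le m-1$ elements, so a safe alternative exists.

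**Part 1.** Select $z$ unless everyone opposes it. If everyone does, select the safe alternative with the most first places, breaking ties by the fixed order.

This rule is anonymous. It selects $z$ when everyone ranks $z$ first, and $x\ne z$ when everyone ranks $x$ first and $z$ last. If $f(P)\in B_k(P_i)$, then $f(P)=z$ and some agent other than $i$ does not oppose $z$. Thus $i$ cannot change the outcome.

**Part 2.** Use the first applicable clause in the following list.

- (a) If at least two agents do not oppose $z$, select $z$.
- (b) If at least $n-1$ agents report the same preference, and it ranks $z$ last, select its top alternative.
- (c) If there is a safe alternative, select the first one in the fixed order.
- (d) Otherwise, exactly one agent $j$ does not oppose $z$. Select her best alternative in $B_k(P_j)$.

This rule is anonymous. Whatever one agent reports, the others can obtain $z$ through (a) and any other alternative through (b). Hence all option sets equal $X$, and the rule is onto. By Proposition 1, it remains to check bottom-$k$ strategy-proofness. Suppose that $f(P)\in B_k(P_i)$. Then the outcome was not selected by (c).

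**Case 1. The outcome was selected by (a) or (b).** Agent $i$ is not among the agents who trigger the clause, so she cannot change the outcome.

**Case 2. The outcome was selected by (d).** We have
$$m=\Big|\bigcup_{h\in N}B_k(P_h)\Big|\le1+(n-1)(k-1)+k\le m.$$
Equality holds throughout. Hence $k\ge2$, and the sets $B_k(P_j)$ and $B_k(P_h)\setminus\{z\}$, $h\ne j$, partition $X\setminus\{z\}$. It follows that $i=j$ and that the other agents report pairwise different preferences.

Let $j$ change her report to $P'_j$. Clause (a) cannot apply. Neither can (b), because at most two reports coincide and $n-1\ge3$. The other agents' bottom sets cover exactly $X\setminus B_k(P_j)$, so (c) can only select from $B_k(P_j)$. If (d) is used, then $B_k(P'_j)=B_k(P_j)$, and the outcome again lies in this set. Agent $j$ already receives her best element of it. ∎

Theorems 2 and 3 give an exact condition.

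**Corollary 2.** *Suppose that $n\ge4$ is a power of two and $1\le k\le m-1$. An anonymous and onto $k$-WCSP rule exists if and only if*
$$n(k-1)\le m-2.$$
*If $k\ge2$ and $K+1$ is a power of two, the same equivalence holds for every $n\ge4$.*

For example, with nine alternatives, an anonymous and onto 2-WCSP rule exists for seven agents but not for eight or more. The inequality also displays the special position of WCSP, since $k=1$ is the only level at which it places no limit on $n$.

The same rules show that Theorem 1 is tight.

**Proposition 2.** *Suppose $2\le k\le m-1$ and $n\ge K$. Some onto and bottom-$k$ strategy-proof rule has margin $K$ at some profile. If $K\ge4$, some onto and $k$-WCSP rule has margin at least $K-1$ at some profile.*

*Proof.* Apply the rules of Theorem 3 to agents $1,\ldots,K$ and ignore the others. The first construction also works for a single agent. Ignored agents cannot manipulate. When everyone ranks $z$ first, overturning $z$ requires $K$ changed reports under the first rule and at least $K-1$ under the second. ∎

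**Remark 1.** The rules of Theorem 3 need not be Pareto efficient. If $n\ge3$ and $nk<m$, efficiency can be added. Select an alternative ranked first by a strict majority if there is one, and otherwise select the first safe and efficient alternative. The latter exists because a safe alternative exists and anything that Pareto dominates it is safe. An agent outside the majority cannot overturn its choice, and all option sets equal $X$. This rule is therefore anonymous, efficient, and $k$-WCSP.

| Property of onto rules | $k=1$ (WCSP) | $k$-WCSP, $2\le k\le m-1$ |
|---|---|---|
| Margin of victory | can grow linearly in $n$ | at most $K$ (Theorem 1) |
| Anonymity is possible | for all $n\ge4$ (Theorem 3) | if $4\le n\le K$ (Theorem 3) |
| Anonymity is impossible | for no $n\ge4$ | if $n\ge K^*$ (Theorem 2) |

*Table 1: The effect of protecting more than the worst case ($m\ge3$).*

## 4 Conclusion

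We studied the axioms between WCSP and strategy-proofness that protect an agent's $k$ worst outcomes. Table 1 collects the results. For a fixed set of alternatives and a large electorate, the decisive change occurs between $k=1$ and $k=2$. From $k=2$ onward, a rule with at least three outcomes has bounded margins at every profile and cannot be anonymous.

Two questions remain. The first is whether anonymous rules exist for $K<n<K^*$. Our proof uses the power-of-two hypothesis, and we do not know whether the threshold is always $K$. The second is the least $k$ at which $k$-WCSP and ontoness force dictatorship. For $n\ge3$, Remark 1 applied to three of the agents shows that this level is at least $m/3$.

## A Appendix

We prove Lemma 4. We construct a cycle that does not depend on the voting rule and show that it is a boundary when $n(k-1)\ge m-1$. A rule of the kind excluded by the lemma would give a linear functional that vanishes on boundaries and equals one on this cycle. All chains, homology, and cohomology have coefficients in $\mathbb F_2$.

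### A.1 Tools

We use the following standard facts. A finite poset is identified with its complex of chains.

- **(F1)** A finite union of faces of a simplex is homotopy equivalent to the nerve of those faces (Björner, 1995, Section 10).
- **(F2)** If an order-preserving self-map $\rho$ of a finite poset satisfies $\rho(T)\le T$ for all $T$, then the poset is homotopy equivalent to the image of $\rho$ (Björner, 1995, Section 10).
- **(F3)** The independence complex of a matroid of rank $r$ has zero reduced homology in degrees below $r-1$ (Björner, 1992).
- **(F4)** The mod 2 Thom class of a direct sum of vector bundles is the product of their Thom classes. The restriction of a Thom class to the zero section is the top Stiefel–Whitney class (Milnor and Stasheff, 1974).

We also need an algebraic lemma. Let $V$ be a finite-dimensional space over $\mathbb F_2$. A *diagram* $M$ assigns a chain complex $M(A)$ to each nonzero subspace $A\subseteq V$, together with compatible chain maps $M(A)\to M(A')$ for $A\subseteq A'$. Define
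$$\Gamma_s(M)=\bigoplus_{j\ge0}\ \bigoplus_{0\ne A_0\subsetneq\cdots\subsetneq A_j}\operatorname{Hom}\big(A_0,M(A_j)_{s+j}\big).$$
We call $j$ the *level* of a summand. The differential of $\Gamma(M)$ is $\partial+b$, where $\partial$ comes from $M$ and $b$ raises the level by one:
$$(b\alpha)(A_0,\ldots,A_j)=\sum_{i=0}^j\alpha(A_0,\ldots,\widehat{A_i},\ldots,A_j).$$
Each term is restricted to $A_0$ and mapped into $M(A_j)$. A *natural chain* is an element $\theta$ of level zero with $b\theta=0$, that is, a compatible family of linear maps $\theta_A:A\to M(A)_s$.

**Lemma 5.**

1. *If $H_i(M(A))=0$ whenever $s\le i<s+\dim A$, then $H_s(\Gamma(M))=0$.*
2. *Let $C$ be a chain complex with a finite basis in each degree. Assign a subspace $V_c\subseteq V$ to each basis element $c$, so that $V_c\subseteq V_{c'}$ whenever $c$ occurs in $\partial c'$. Put $M(A)=C/\langle c\mid A\not\subseteq V_c\rangle$. Then the natural chains of $M$ are exactly the families*
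$$\theta_A(\phi)=\sum_{c\,:\,A\subseteq V_c}\theta_c(\phi)\,c,\qquad\theta_c\in\operatorname{Hom}(V_c,\mathbb F_2).$$
*Moreover, a natural cycle that bounds in $\Gamma(M)$ is the boundary of a natural chain.*

*Proof.* For Part 1, let $\alpha$ be a cycle of degree $s$ whose lowest nonzero component $\alpha_j$ has level $j$. Then $\partial\alpha_j=0$. Every flag satisfies $j<\dim A_j$, so the hypothesis gives $\alpha_j=\partial\beta$ for some $\beta$ of level $j$. Adding $(\partial+b)\beta$ to $\alpha$ raises its lowest level. There are finitely many levels, so $\alpha$ is a boundary.

For Part 2, the complex with differential $b$ splits over the basis elements $c$. The part belonging to $c$ is dual to the complex with terms
$$\bigoplus_{0\ne A_0\subsetneq\cdots\subsetneq A_j\subseteq V_c}A_0,$$
whose boundary deletes one subspace at a time. When augmented to $V_c$, this complex is exact. This is trivial if $V_c=0$. Otherwise, a contracting homotopy appends $V_c$ to each flag that does not end in $V_c$ and sends the other flags to zero. Hence the $b$-cohomology of this part is $\operatorname{Hom}(V_c,\mathbb F_2)$ at level zero and vanishes at higher levels. This gives the description of natural chains.

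Now let $\theta=(\partial+b)\alpha$ be natural. If the highest nonzero component $\alpha_j$ has level $j>0$, then $b\alpha_j=0$, so $\alpha_j=b\beta$ for some $\beta$. Adding $(\partial+b)\beta$ lowers the highest level of $\alpha$ without changing its boundary. Eventually $\alpha$ has level zero, and then $b\alpha=0$. ∎

### A.2 Proof of Lemma 4

Let $n=2^\ell\ge2$, $2\le k\le m-1$, and $n(k-1)\ge m-1$. For $\phi\in\mathbb F_2^X$ and $T\subseteq X$, write $\phi(T)=\sum_{x\in T}\phi_x$. Put
$$V=\{\phi\in\mathbb F_2^X\mid\phi(X)=0\},$$
so that $\dim V=m-1$. Let $\Delta$ be the simplex with vertex set $\mathcal P$. For $1\le|T|\le k$, let $\Delta_T$ be the face spanned by the preferences that rank $T$ at the bottom.

**Step 1. Passing from one agent to $n$ symmetric agents.** Identify $N$ with the group $G=(\mathbb Z/2)^\ell$, which acts on itself by translation. Let $EG=(S^\infty)^\ell$ and $BG=EG/G=(\mathbb{RP}^\infty)^\ell$, with their usual cell structures. Put
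$$\Omega=(EG\times\Delta^n)/G.$$
Its cells are the orbits $c=[\tau;\sigma_1,\ldots,\sigma_n]$, where $\tau$ is a cell of $EG$ and each $\sigma_i$ is a face of $\Delta$. Call $c$ a *cube* if $\tau$ is a vertex and every $\sigma_i$ is an edge. For a face $\sigma$, let $\Omega_\sigma=(EG\times\sigma^n)/G$. If $\sigma$ is an edge, $\Omega_\sigma$ contains exactly one cube, denoted by $c_\sigma$.

The bundle $(EG\times\mathbb R^n)/G$ over $BG$ is the sum of the trivial diagonal line and a bundle $\xi$. The bundle $\xi$ is the sum of the line bundles of the $n-1$ nontrivial characters of $G$. Its top Stiefel–Whitney class $w_{n-1}(\xi)$ is therefore the product of all nonzero linear forms in the polynomial ring $H^*(BG)=\mathbb F_2[t_1,\ldots,t_\ell]$, and is nonzero. Choose a cellular $(n-1)$-cycle $\omega$ of $BG$ on which it takes the value one.

Consider the diagonal map $BG\times\Delta\to\Omega$. By cellular approximation and induction over the faces of $\Delta$, it is homotopic to a cellular map $\delta$, through maps that carry each $BG\times\sigma$ into $\Omega_\sigma$. Define
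$$\mathrm{St}:C_j(\Delta)\to C_{j+n-1}(\Omega),\qquad\mathrm{St}(\sigma)=\delta_\#(\omega\times\sigma).$$
This map commutes with $\partial$, and $\mathrm{St}(\sigma)$ is supported in $\Omega_\sigma$. We claim that
$$\text{for each edge }\sigma,\text{ the coefficient of }c_\sigma\text{ in }\mathrm{St}(\sigma)\text{ is }1.\tag{3}$$
Indeed, $\Omega_\sigma$ is the disk bundle of $\mathbb R\oplus\xi$, and its Thom class is represented by the cochain dual to $c_\sigma$. The diagonal embeds $BG\times\sigma$ as the disk bundle of the trivial summand. By (F4), the Thom class pulls back to $w_{n-1}(\xi)$ times the generator of $H^1(\sigma,\partial\sigma)$. Evaluating on $\omega\times\sigma$ proves (3).

**Step 2. Defining three diagrams.** For a cell $c=[\tau;\sigma_1,\ldots,\sigma_n]$, put
$$V_c=\{\phi\in V\mid\phi(T)=0\text{ whenever }\sigma_i\subseteq\Delta_T\text{ for some }i\}.$$
Passing to a face of $c$ can only add constraints. Hence
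$$M(A)=C(\Omega)/\langle c\mid A\not\subseteq V_c\rangle$$
is a diagram of the kind in Lemma 5(2).

For a nonzero subspace $A\subseteq V$, call $T$ *independent* if the restriction map $A\to\mathbb F_2^T$ is onto. The independent sets form a matroid on $X$ of rank $\dim A$. Let $\mathcal D_A$ consist of the nonempty independent sets of size at most $k$, together with all pairs $T$ such that $\phi(T)=1$ for some $\phi\in A$. This family increases with $A$. Define
$$D_A=\bigcup_{T\in\mathcal D_A}\Delta_T,\qquad L(A)=C(\Delta,D_A),\qquad\widetilde M(A)=C(EG)\otimes_G L(A)^{\otimes n}.$$

The complex $\widetilde M(A)$ is the quotient of $C(\Omega)$ by the cells with some $\sigma_i\subseteq D_A$. Every $T\in\mathcal D_A$ satisfies $\phi(T)=1$ for some $\phi\in A$, so each such cell has $A\not\subseteq V_c$. Also, if $\sigma\subseteq D_A$, then $\mathrm{St}(\sigma)$ consists of such cells. We obtain maps of diagrams
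$$L\xrightarrow{\ \mathrm{St}\ }\widetilde M\longrightarrow M,$$
of degrees $n-1$ and $0$, respectively.

**Step 3. Using the inequality $n(k-1)\ge m-1$.** Let $a=\dim A\ge2$ and $r=\min\{a,k\}$. A collection of faces $\Delta_T$ has a common vertex exactly when the sets $T$ form a chain under inclusion. By (F1), $D_A$ is homotopy equivalent to the poset $\mathcal D_A$.

If a pair in $\mathcal D_A$ is not independent, then the restriction of $A$ to it is spanned by $(1,0)$ or $(0,1)$. Hence exactly one of its elements is a loop, that is, a coordinate vanishing on $A$. Deleting loops therefore maps $\mathcal D_A$ onto the poset of nonempty independent sets of size at most $k$, and this map satisfies the hypotheses of (F2). The image is the face poset of the independence complex of a matroid of rank $r$. By (F3) and the contractibility of $\Delta$, we have $H_i(L(A))=0$ for $i<r$.

By the Künneth formula, $L(A)^{\otimes n}$ has no homology below degree $nr$. Filtering by the skeleta of $EG$, on whose cells $G$ acts freely, gives the same conclusion for $\widetilde M(A)$. If $a\le k$, then $n(r-1)\ge2(a-1)\ge a$. If $a>k$, then $n(r-1)=n(k-1)\ge m-1\ge a$. In both cases $nr\ge n+a$.

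Let $L^\circ$ and $\widetilde M^\circ$ be the subdiagrams obtained by replacing the values at one-dimensional subspaces by zero. Lemma 5(1) now gives
$$H_n\big(\Gamma(\widetilde M^\circ)\big)=0.\tag{4}$$

**Step 4. Constructing a cycle that bounds.** Let $\mathcal T$ consist of all pairs of alternatives and, if $m$ is odd, all singletons. Each alternative belongs to an odd number of members of $\mathcal T$.

Fix a preference $P^0$. For each $T\in\mathcal T$, choose a preference $P^T\ne P^0$ that ranks $T$ at the bottom. This is possible because $m\ge3$. Let $\sigma_T$ be the edge joining $P^0$ and $P^T$, and define
$$\zeta(\phi)=\sum_{T\in\mathcal T}\phi(T)\,\sigma_T\qquad(\phi\in V).$$
Since $\sum_{T\in\mathcal T}\phi(T)=\phi(X)=0$, we have
$$\partial\zeta(\phi)=\sum_{T\in\mathcal T}\phi(T)P^T.$$
For $\phi\in A$, this chain lies in $D_A$. Thus $\zeta$ is a natural cycle of $L$ of degree one.

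Suppose that $A$ is spanned by a single nonzero vector $\phi$, with support $U$. The size of $U$ is even. The sets $T\in\mathcal T$ with $\phi(T)=1$ are those meeting $U$ in exactly one element. For each $x\in U$, an odd number of members of $\mathcal T$ contain $x$, and $|U|-1$ of them contain a second element of $U$. Hence an even number satisfy $T\cap U=\{x\}$. For each of these, $P^T$ lies in the component of $D_A$ containing $\Delta_{\{x\}}$, because $\Delta_T$ meets $\Delta_{\{x\}}$. Therefore $\partial\zeta(\phi)$ bounds in $D_A$. As $\Delta$ is contractible, $\zeta(\phi)$ bounds in $L(A)$.

The quotient $\Gamma(L)/\Gamma(L^\circ)$ is the direct sum of the complexes $\operatorname{Hom}(A,L(A))$ over one-dimensional $A$. We have just shown that $\zeta$ bounds in this quotient. Hence $\zeta$ is homologous to a cycle of $\Gamma(L^\circ)$. By (4), $\mathrm{St}\,\zeta$ bounds in $\Gamma(\widetilde M)$, and so also in $\Gamma(M)$. Lemma 5(2) yields a natural chain $\eta$ of $M$ such that
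$$\mathrm{St}\,\zeta=\partial\eta\quad\text{in }M.\tag{5}$$

**Step 5. Evaluating the cycle with a voting rule.** Suppose that $f$ is anonymous, is bottom-$k$ strategy-proof, and has at least three outcomes. Let $\mathbf 1_x\in\mathbb F_2^X$ be the indicator of $x$. For a cube $c=[\tau;\sigma_1,\ldots,\sigma_n]$, define
$$\gamma(c)=\sum_P\mathbf 1_{f(P)},$$
where $P$ ranges over the $2^n$ vertices of $\sigma_1\times\cdots\times\sigma_n$. By anonymity, this does not depend on the representative of the orbit $c$. Put $\gamma(c)=0$ on the other $n$-cells, and extend $\gamma$ linearly.

First, $\gamma(c)\in V_c$. For a cube, the number of summands is even, so $\gamma(c)\in V$. If $\sigma_i\subseteq\Delta_T$, pair the profiles that differ only in the report of $i$. By Lemma 1, either both or neither of their outcomes lie in $T$. Hence $\gamma(c)(T)=0$.

Second, $\gamma(\partial c')=0$ for every $(n+1)$-cell $c'$. Only two kinds of cell have cubes in their boundary. If $\tau$ and all $\sigma_i$ are edges, the two ends of $\tau$ contribute equally. If $\tau$ is a vertex, one $\sigma_i$ is a triangle, and the rest are edges, each profile is counted twice.

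The first property lets us define, for each natural $n$-chain $\theta$ of $M$,
$$\Lambda(\theta)=\sum_c\theta_c(\gamma(c))\in\mathbb F_2.$$
The second property gives $\Lambda(\partial\eta)=\sum_{c'}\eta_{c'}(\gamma(\partial c'))=0$. By (5), $\Lambda(\mathrm{St}\,\zeta)=0$.

We now compute this number directly. By (3),
$$\Lambda(\mathrm{St}\,\zeta)=\sum_{T\in\mathcal T}\gamma(c_{\sigma_T})(T).$$
Let $x_0=f(P^0,\ldots,P^0)$ and $x_T=f(P^T,\ldots,P^T)$. Since $f$ is anonymous and $\binom nj$ is even for $0<j<n$,
$$\gamma(c_{\sigma_T})=\mathbf 1_{x_0}+\mathbf 1_{x_T}.$$
Moreover, $x_T\notin T$, since otherwise Lemma 1 would confine the range of $f$ to $T$, which has at most two elements. Consequently,
$$\Lambda(\mathrm{St}\,\zeta)\equiv\big|\{T\in\mathcal T\mid x_0\in T\}\big|\equiv1\pmod2.$$
This contradiction proves Lemma 4. ∎
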